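# ON THE LIMITS OF TRANSVERSALITY IN PARAMETRIC EIGENVALUE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the minimal largest eigenvalue of a symmetric matrix that depends affinely on variables $x$ and on any number of parameters $\pi$. Transversality is assumed at one minimizer and only with respect to $(x,\pi)$ jointly, so the unperturbed problem may be degenerate. We show that the first-order expansion of the optimal value has a remainder of order $2^{d+1}/(2^{d+1}-1)$, where $d$ is the codimension of the subdifferential, and that this is sharp. We then determine which functions $h^p$ occur as leading terms of the optimal value, where $p>1$ and $h$ is the support function of a convex body $C$ with the origin in its interior. The exponent must be rational and $C$ must be a spectrahedral shadow. Beyond this there is no restriction for $p\ge2$, nothing occurs for $p<4/3$, and for $4/3\le p<2$ the exact condition is $-C\subset\alpha_pC$, with an explicit constant; for example, $\alpha_{3/2}=8/3$. These thresholds do not depend on the order of the matrices or the number of variables. Hence some elementary convex functions have no transversal affine formulation of any size, even approximately.

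**Key words.** eigenvalue optimization, transversality, sensitivity analysis, semidefinite representation

**1. Introduction.** The largest eigenvalue of a symmetric matrix is not differentiable where it is multiple, and minimization tends to make it multiple. Shapiro and Fan [11] showed that methods of smooth analysis still apply if the matrix mapping is transversal to the manifold of matrices with the given multiplicity. In semidefinite programming this assumption is known as nondegeneracy (see [1], [4]).

Two parts of [11] concern a family $F(x,\pi)$ of such mappings. By [11, §2], if $F$ is transversal as a mapping of both arguments, then $F(\cdot,\pi)$ is transversal for almost every $\pi$. In [11, §5] a formula is given for the directional derivatives of the optimal value, and a second-order expansion is obtained when, among other conditions, $F(\cdot,\pi)$ itself is transversal. This leaves open what survives at the exceptional values of $\pi$ (cf. [9] for the role of degenerate parameter values in parametric semidefinite programming).

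Without any transversality little can be said. The exponents in Sturm's error bounds [12] deteriorate with the order of the matrices. The functions $|t|^p$ have semidefinite representations for all rational $p>1$ [2], and Scheiderer [10] has shown that every closed convex semialgebraic set in the plane has one. Since additional variables give so much freedom, one may hope that they can also be used to achieve transversality, in analogy with resolution of singularities (cf. [6, §1.4]). For polytopes this is only a question of size, studied by Kaibel and Walter [8], because every polytope is a projection of a simplex.

Our aim is to find how far the sensitivity results of [11] extend to affine families that are transversal in $(x,\pi)$, and which functions such families can express. We obtain the sharp order of the remainder in the first-order expansion. We also find a restriction which, to our knowledge, has not been observed before. If the remainder is of larger order than $\|\pi\|^2$ in all directions, then its values at $\pi$ and $-\pi$ are comparable. For positive homogeneous leading terms we compute the best constant and prove the converse. For instance, the function $\lambda_1(\pi)^{3/2}$ of a traceless symmetric $k\times k$ matrix $\pi$ is, near zero, the optimal value of a transversal family if and only if $k\le3$.

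The main idea is as follows. Transversality forces the dual matrix to be an affine function of the gradient of the optimal value, up to the square root of the conjugate function. A Schur complement turns this into a scalar inequality between two opposite directions. Conversely, the same inequality yields a factorization of the duality gap, from which a family is built in the manner of Gouveia, Parrilo, and Thomas [7].

In §2 we describe transversal families in dual terms. The order of the remainder is found in §3 and the symmetry restriction in §4. In §5 we characterize the leading terms and the best possible approximation factors. The Appendix contains two scalar inequalities and extensions to sums of eigenvalues, general matrix inequalities, and nonlinear mappings.

We write $\mathcal S_n$ for the space of symmetric $n\times n$ matrices, and we use the trace inner product and the Frobenius norm. Outside the Appendix we consider the problem

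$$\varphi(\pi)=\inf_{x\in\mathbb R^m}\lambda_1(F(x,\pi)),\qquad F(x,\pi)=A_0+\sum_{i=1}^m x_iA_i+\sum_{j=1}^{\ell}\pi_jZ_j,\tag{1.1}$$

where $A_i,Z_j\in\mathcal S_n$ and $\lambda_1$ is the largest eigenvalue. The numbers $m$ and $n$ are arbitrary.

**2. Transversal families.** In this section we express transversality through the dual of (1.1). Let $W_q$ be the manifold of matrices whose largest eigenvalue has multiplicity $q$. By [11, Proposition 2.1], its normal space at $A$ consists of the traceless $Y\in\mathcal S_n$ with $(\lambda_1(A)I-A)Y=0$. Put $S=\lambda_1(F(x,\pi))I-F(x,\pi)$. Then $F$ meets the corresponding manifold $W_q$ transversally at $(x,\pi)$ if and only if the system

$$SY=0,\qquad \operatorname{tr}Y=0,\qquad \langle A_i,Y\rangle=0\ \ (i\le m),\qquad \langle Z_j,Y\rangle=0\ \ (j\le\ell)\tag{2.1}$$

has only the zero solution in $\mathcal S_n$.

*Definition.* We call $F$ a *transversal family* if the infimum in (1.1) for $\pi=0$ is attained at a point $x^*$ such that $F$ is transversal at $(x^*,0)$. If, in addition, $F$ is transversal at all points, we call it *everywhere transversal*.

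Translating $x$, or subtracting from $F$ an affine function of $\pi$ times $I$, does not affect transversality. We therefore assume that $x^*=0$ and $\varphi(0)=0$, so that $S_0=-A_0\succeq0$. Let

$$\mathcal Y=\{Y\succeq0:\ \operatorname{tr}Y=1,\ \langle A_i,Y\rangle=0\ (i\le m)\},\qquad u(Y)=(\langle Z_j,Y\rangle)_{j\le\ell},\qquad y(Y)=\langle S_0,Y\rangle .$$

By the minimax theorem,

$$\varphi(\pi)=\max_{Y\in\mathcal Y}\{\pi^Tu(Y)-y(Y)\}.\tag{2.2}$$

Thus $\varphi$ is finite, convex, and semialgebraic, and its conjugate is

$$\psi(u)=\min\{y(Y):Y\in\mathcal Y,\ u(Y)=u\}\ge0 .$$

Where $\psi(u)$ is finite we choose a minimizer $Y(u)$ depending semialgebraically on $u$. We shall also use the fact that a bounded semialgebraic function of one variable has one-sided limits (see [3] for background).

Put $\mathcal Y_0=\{Y\in\mathcal Y:y(Y)=0\}$. Then $\partial\varphi(0)=u(\mathcal Y_0)$ is the zero set of $\psi$, and $\varphi'(0;\pi)=\max_{\mathcal Y_0}\pi^Tu(Y)$, which is formula (5.3) of [11]. We study the remainder

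$$r(\pi)=\varphi(\pi)-\varphi(0)-\varphi'(0;\pi)\ge0 .$$

One more normalization is convenient. Take $\hat Y\in\mathcal Y$ of maximal rank, and let the columns of $E$ be an orthonormal basis of its range. This range contains the range of every $Y\in\mathcal Y$. Hence the family $E^TFE$ has the same function $\varphi$, and $x=0$ is still a minimizer for $\pi=0$. It is again transversal, since $E^TS_0EY'=0$ implies $S_0EY'E^T=0$. So, in deriving properties of $\varphi$, we may assume that $\hat Y\succ0$.

The inner product of $\lambda I-F(x,\pi)$ with $\hat Y$ does not depend on $x$. Therefore the nonnegative definite matrices of this form are bounded when $\lambda$ and $\pi$ are bounded. It follows that the infimum in (1.1) is attained at some $\bar x(\pi)$, and that $S(\pi)=\varphi(\pi)I-F(\bar x(\pi),\pi)\succeq0$ is bounded near $\pi=0$. We have

$$\varphi(\pi)-\pi^Tu+\psi(u)=\langle S(\pi),Y(u)\rangle .\tag{2.3}$$

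Note also that, since $P^2\preceq\|P\|P$ and $Y^2\preceq Y$,

$$\|PY\|^2\le\|P\|\langle P,Y\rangle\qquad\text{for }P\succeq0,\ Y\in\mathcal Y.\tag{2.4}$$

LEMMA 2.1. *For a transversal family there is an affine mapping $L:\mathbb R^\ell\to\mathcal S_n$ such that $Y(u)=L(u)+O(\psi(u)^{1/2})$ on the domain of $\psi$.*

*Proof.* The linear mapping $Y\mapsto(S_0Y,\operatorname{tr}Y,(\langle A_i,Y\rangle)_i,u(Y))$ is injective by (2.1). Apply a left inverse to its value $(S_0Y(u),1,0,u)$ at $Y(u)$, and use (2.4) with $P=S_0$. □

The following converse is our means of constructing examples.

LEMMA 2.2. *Let $u:\Omega\to\mathbb R^\ell$ and $y:\Omega\to[0,\infty)$ be bounded functions on a set $\Omega$, with $\inf y=0$, and let $\Phi(\pi)=\sup_\Omega(\pi^Tu-y)$. Let $Y$ be a nonnegative definite matrix function on $\Omega$, each entry of which is an affine function of $u$ plus a term $O(y^{1/2})$. Suppose that for every small $\pi\ne0$ there is a matrix $S(\pi)\succeq0$ with*

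$$\Phi(\pi)-\pi^Tu(\zeta)+y(\zeta)=\langle S(\pi),Y(\zeta)\rangle,\qquad\zeta\in\Omega.\tag{2.5}$$

*Then $\Phi$ coincides near zero with the optimal value of a transversal family.*

*Proof.* Let $z_1,\dots,z_k$ be the $O(y^{1/2})$ terms. For a large constant $M$, append to $Y$ the nonnegative definite diagonal blocks

$$\begin{pmatrix}1&z_i\\ z_i&My\end{pmatrix}\quad(i\le k),\qquad M+u_j\quad(j\le\ell).$$

Rescale and append one more scalar block, so that $\operatorname{tr}Y\equiv1$. Identity (2.5) persists if $S(\pi)$ is rescaled and padded with zeros. All entries of $Y$ are now linear combinations of $1,u_j,z_i,y$.

Choose $Z_j$ with $\langle Z_j,Y\rangle\equiv u_j$. Choose a diagonal matrix $S_0$ with $\langle S_0,Y\rangle\equiv y$, whose entries are positive at the lower right corners of the new $2\times2$ blocks and zero elsewhere. Put $A_0=-S_0$, and let $A_1,\dots,A_m$ span the orthogonal complement of $Y(\Omega)$.

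We have $\lambda_1(F(x,\pi))\ge\langle F(x,\pi),Y(\zeta)\rangle=\pi^Tu(\zeta)-y(\zeta)$, so $\varphi\ge\Phi$. By (2.5), the matrix $\Phi(\pi)I-S(\pi)-F(0,\pi)$ is orthogonal to $Y(\Omega)$. Hence $\Phi(\pi)I-S(\pi)=F(x,\pi)$ for some $x$, and $\varphi(\pi)\le\Phi(\pi)$. For $\pi=0$ the value $\Phi(0)=0$ is attained at $x=0$.

A solution of (2.1) at the origin is a finite combination $\sum c_\iota Y(\zeta_\iota)$. The remaining equations of (2.1) say that the functional $f\mapsto\sum c_\iota f(\zeta_\iota)$ annihilates $1,u_j,z_i$, and $y$. It therefore annihilates every entry of $Y$, and the solution is zero. □

Transversality at one point can be upgraded at an arbitrarily small cost. For a constant $M>0$ and a vector $\xi$, put

$$N(\xi)=\begin{pmatrix}0&M\xi^T\\ M\xi&-I\end{pmatrix}.\tag{2.6}$$

Its largest eigenvalue $\chi(\xi)=\frac12\big(\sqrt{1+4M^2\|\xi\|^2}-1\big)$ is always simple.

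PROPOSITION 2.3. *Let $\varphi$, with $\varphi(0)=0$, be the optimal value of a transversal family. For every $\varepsilon>0$ there is an everywhere transversal family whose optimal value $\tilde\varphi$ satisfies*

$$(1+\varepsilon)\,\varphi\big(\pi/(1+\varepsilon)\big)\le\tilde\varphi(\pi)\le\varphi(\pi).\tag{2.7}$$

*Proof.* Introduce a new variable $X\in\mathbb R^{n\times n}$, regarded as a vector in (2.6), and put

$$\tilde F(x,X,\pi)=\big(F(x,\pi)+S_0X+X^TS_0\big)\otimes I+I\otimes N(X).$$

At any point, a solution of (2.1) for $\tilde F$ has the form $Y\otimes ee^T$, where $e$ is the top eigenvector of $N(X)$ and $\operatorname{tr}Y=0$. Such a matrix is orthogonal to every matrix $I\otimes N'$. The derivatives with respect to $X,x,\pi$ then give $S_0Y=0$, $\langle A_i,Y\rangle=0$, and $\langle Z_j,Y\rangle=0$. Thus $Y=0$.

Taking $X=0$ gives $\tilde\varphi\le\varphi$. Let $Y\in\mathcal Y$, $b=\|S_0Y\|$, and $M\ge2\|S_0\|$. By the Cauchy–Schwarz inequality,

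$$\chi(X)-2b\|X\|\ge\tfrac12\big(\sqrt{1-4b^2/M^2}-1\big)\ge-2b^2/M^2 .$$

Hence $\lambda_1(\tilde F)\ge\pi^Tu(Y)-y(Y)-2b^2/M^2$. By (2.4), this is at least $\pi^Tu(Y)-(1+\varepsilon)y(Y)$ for large $M$. Now (2.2) gives (2.7). In particular, the origin is a minimizer for $\pi=0$. □

**3. Order of the remainder.** In this section we bound $r(\pi)$. The argument is the facial reduction estimate of Sturm [12]. The role of transversality is to confine it to an affine space of dimension at most $\ell$.

THEOREM 3.1. *For a transversal family, let $d=\ell-\dim\partial\varphi(0)$. Then*

$$r(\pi)=O(\|\pi\|^{p_d}),\qquad p_d=\frac{2^{d+1}}{2^{d+1}-1}.\tag{3.1}$$

*For all $\ell\ge1$ and $0\le d\le\ell$ there is an everywhere transversal family, with these values of $\ell$ and $d$, for which $r$ has exactly this order along a ray.*

*Proof.* Let $\mathcal H_0=\{H\in\mathcal S_n:S_0H=0,\ \operatorname{tr}H=1,\ \langle A_i,H\rangle=0\ (i\le m)\}$. Its nonnegative definite elements form $\mathcal Y_0$. By (2.1), the mapping $u$ is injective on $\mathcal H_0$, so $\dim\mathcal H_0-\dim\mathcal Y_0\le d$. We construct affine spaces $\mathcal H_0\supsetneq\mathcal H_1\supsetneq\cdots$ containing $\mathcal Y_0$ such that

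$$\operatorname{dist}(Y,\mathcal H_k)=O\big(y(Y)^{2^{-k-1}}\big),\qquad Y\in\mathcal Y.\tag{3.2}$$

The distance to a nonempty affine space is bounded by a multiple of the residual of its equations. So (3.2) holds for $k=0$ by (2.4).

Given $\mathcal H_k$, let $R$ be the sum of the ranges of its elements. Suppose that none of them is positive definite on $R$. By separation there is a nonzero $P\succeq0$, with range in $R$, such that $\langle P,\cdot\rangle\le0$ on $\mathcal H_k$. This function is constant on $\mathcal H_k$ and nonnegative on $\mathcal Y_0$, so it vanishes on $\mathcal H_k$. Put $\mathcal H_{k+1}=\{H\in\mathcal H_k:PH=0\}$. This space contains $\mathcal Y_0$, and it differs from $\mathcal H_k$ because $P$ does not vanish on $R$. By (2.4), $\|PY\|^2=O(\operatorname{dist}(Y,\mathcal H_k))$, which gives (3.2) for $k+1$.

The construction stops at some $k\le d$, with a matrix $\hat H\in\mathcal H_k$ that is positive definite on $R$. Let $H$ be the point of $\mathcal H_k$ nearest to $Y\in\mathcal Y$, and let $\eta=\|Y-H\|$. Then $H\succeq-\eta I$, so $(H+K\eta\hat H)/(1+K\eta)\in\mathcal Y_0$ for a suitable constant $K$. Consequently $\operatorname{dist}(Y,\mathcal Y_0)=O(y(Y)^{2^{-d-1}})$. By (2.2),

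$$r(\pi)\le\sup_{y\ge0}\big\{K'\|\pi\|\,y^{2^{-d-1}}-y\big\}$$

for a constant $K'$, and (3.1) follows.

For sharpness, let $\Omega$ be the set of $(u,w,y)\in\mathbb R^{\ell+2}$ satisfying

$$u_1^2\le u_2,\ \dots,\ u_{d-1}^2\le u_d,\quad u_d^2\le w,\qquad w^2\le y\le1,\qquad|u_j|\le1+w\ \ (j>d).$$

The first group of constraints is absent if $d=0$. This is a bounded, strictly feasible linear matrix inequality with blocks of order at most two, so conic duality gives (2.5). Since $w$ and $y$ are $O(y^{1/2})$, Lemma 2.2 applies.

The subdifferential at zero is $\{0\}^d\times[-1,1]^{\ell-d}$. At $\pi=(t,0,\dots,0)$ with small $t>0$, the remainder is $\max_s(ts-s^{2^{d+1}})$, a positive multiple of $t^{p_d}$. Finally, (2.7) preserves both the directional derivatives at zero and the order of the remainder along this ray. □

The exponents are $2,4/3,8/7,\dots$. If $F(\cdot,0)$ itself is transversal at $x^*$, then $\mathcal H_0$ is a point and the proof gives $r(\pi)=O(\|\pi\|^2)$. Exponents below $2$ therefore occur only at degenerate members of the family.

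**4. A symmetry condition.** We now consider families for which a quadratic bound on the remainder fails in every direction, that is,

$$r(\pi)/\|\pi\|^2\to\infty\quad\text{as }\pi\to0.\tag{4.1}$$

THEOREM 4.1. *Suppose that a transversal family satisfies (4.1). Then $\varphi$ is differentiable at zero, and*

$$r(\pi)=O(\|\pi\|^{4/3}),\qquad r(-\pi)=O(r(\pi))\qquad\text{as }\pi\to0 .$$

*Proof.* After subtracting a linear function, we may assume that $0$ is an extreme point of $\partial\varphi(0)$. Then $\varphi\ge r$. By (4.1) and convexity, $\psi$ is finite near zero and $\psi(u)=o(\|u\|^2)$. Lemma 2.1 gives

$$Y(u)=Y_0+Y_1(u)+O(\psi(u)^{1/2}),\tag{4.2}$$

where $Y_1$ is linear and the last term is $o(\|u\|)$. Differentiating at zero the equations satisfied by $Y(u)$, we obtain

$$\operatorname{tr}Y_1(u)=0,\quad\langle A_i,Y_1(u)\rangle=0,\quad u(Y_1(u))=u,\quad y(Y_1(u))=0.\tag{4.3}$$

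Write $Y_0=G_0G_0^T$ with $G_0$ of full column rank, and choose $P$ with $P^TG_0=I$. For small $u$ put

$$G(u)=Y(u)P\,(P^TY(u)P)^{-1/2}.$$

Then $G(0)=G_0$, and $Y(u)\succeq G(u)G(u)^T$ by the Schur complement inequality. Since $G(u)$ is a smooth function of $Y(u)$,

$$G(u)=G_0+G_1(u)+H(u),\qquad H(u)=O(\psi(u)^{1/2}+\|u\|^2),$$

with $G_1$ linear and $H$ semialgebraic. The nonnegative definite function $Y-GG^T$ vanishes at zero, and therefore so does its differential. That is,

$$Y_1(u)=G_0G_1(u)^T+G_1(u)G_0^T.\tag{4.4}$$

Let $Q$ be the orthogonal projection onto the null space of $Y_0$. Suppose that $QG_1(u)=0$. By (4.4), the range of $Y_1(u)$ lies in that of $Y_0$. By (4.3), $Y_0\pm\varepsilon Y_1(u)\in\mathcal Y_0$ for small $\varepsilon>0$. Hence $\pm\varepsilon u\in\partial\varphi(0)$, and $u=0$ by extremality.

Thus the linear mapping $QG_1$ is injective, and $\|u\|=O(\|QG(u)\|)$ near zero. On the other hand, (4.2) and (4.4) give $\|QG(u)\|^2\le\operatorname{tr}QY(u)Q=O(\psi(u)^{1/2})$. We conclude that

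$$\|u\|^4=O(\psi(u)),\qquad H(u)=O(\psi(u)^{1/2}).\tag{4.5}$$

In particular $\partial\varphi(0)=\{0\}$, so $\varphi$ is differentiable at zero and $r=\varphi$. For small $\pi$ we have $\varphi(\pi)=\pi^Tu-\psi(u)$ with a small $u\in\partial\varphi(\pi)$. Hence (4.5) yields $\varphi(\pi)=O(\|\pi\|^{4/3})$.

Now let $\pi\ne0$ be small and put $S=S(\pi)$. By (2.3) and (4.4),

$$\langle SG_0,G_0\rangle=\varphi(\pi)>0,\qquad\langle SG_0,G_1(u)\rangle=-\tfrac12\pi^Tu .$$

The Cauchy–Schwarz inequality gives $\langle S,Y(u)\rangle\ge\|S^{1/2}G(u)\|^2\ge\langle SG_0,G(u)\rangle^2/\varphi(\pi)$. With $B(\pi)=SG_0/\sqrt{\varphi(\pi)}$, this reads

$$\varphi(\pi)-\pi^Tu+\psi(u)\ \ge\ \Big(\sqrt{\varphi(\pi)}-\frac{\pi^Tu}{2\sqrt{\varphi(\pi)}}+\langle B(\pi),H(u)\rangle\Big)^2.\tag{4.6}$$

The matrices $B(\pi)$ are bounded, since $\|B(\pi)\|^2\le\|S(\pi)\|$.

Take $u\in\partial\varphi(-\pi)$ and put $w=-\pi^Tu=\varphi(-\pi)+\psi(u)$. Taking square roots in (4.6) and using (4.5), we find a constant $K$ with

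$$\frac{w}{2\sqrt{\varphi(\pi)}}\le\sqrt{w+\psi(u)}+K\sqrt{\psi(u)}\le(\sqrt2+K)\sqrt w .$$

Hence $\varphi(-\pi)\le w\le4(\sqrt2+K)^2\varphi(\pi)$. □

**5. Leading terms.** In this section we show that, for homogeneous leading terms, inequality (4.6) gives the exact restriction on asymmetry. Let $C\subset\mathbb R^\ell$ be a compact convex set with the origin in its interior, and let $h$ be its support function. Its *asymmetry* is

$$\alpha(C)=\max_{\pi\ne0}\frac{h(-\pi)}{h(\pi)}=\min\{\alpha>0:-C\subset\alpha C\}.$$

For $p>1$ put

$$\Phi(\pi)=h(\pi)^p/p,\qquad\gamma=p/(p-1),\qquad a=\gamma/2,\qquad\beta=p/2.\tag{5.1}$$

The conjugate of $\Phi$ takes the value $\rho^\gamma/\gamma$ at $\rho\omega$, for $\rho\ge0$ and $\omega\in\partial C$.

Such functions arise whenever $\varphi$ lies between two positive multiples of $\|\pi\|^p$ near zero. Indeed, $t^{-p}\varphi(t\pi)$ then has a limit as $t\downarrow0$ by semialgebraicity, and the convergence is locally uniform by convexity. The limit is convex, positive away from zero, and positively homogeneous of degree $p$. It is therefore of the form (5.1).

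For $4/3\le p<2$ define, with the convention $0^0=1$,

$$\alpha_p=\frac2p\left(\frac{16(p-1)}{(\gamma-2)^{\gamma-2}(4-\gamma)^{4-\gamma}}\right)^{1/\gamma}.\tag{5.2}$$

Thus $\alpha_{4/3}=(27/4)^{1/4}$, $\alpha_{3/2}=8/3$, and $\alpha_p\to2$ as $p\uparrow2$. With $\delta=\frac12(a-1)^{a-1}(2-a)^{2-a}$ we have

$$\alpha\le\alpha_p\iff\kappa:=(p-1)(\alpha\beta)^{-\gamma}\ge\delta^2.\tag{5.3}$$

In particular $\alpha_p>1$, since $\delta\le1/2$, $\beta<1$, and $p-1\ge1/3$.

A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. We use the following result of [7], extended from extreme points by taking convex combinations. If $C$ is a spectrahedral shadow, then there are nonnegative definite matrices $P(\theta)$ and $Q(\omega)$ of a fixed order such that

$$1-\theta^T\omega=\langle P(\theta),Q(\omega)\rangle\qquad\text{whenever }h(\theta)\le1,\ \omega\in C.\tag{5.4}$$

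After compression to the sum of the ranges of the $P(\theta)$, some finite sum of these matrices is positive definite. So we may assume that $Q$ is bounded.

THEOREM 5.1. *Let $p>1$, and let $C$ and $\Phi$ be as above. The following statements are equivalent.*

(i) *Some transversal family has $\varphi(\pi)=\Phi(\pi)+o(\|\pi\|^p)$.*

(ii) *Some transversal family has $\varphi=\Phi$ near zero.*

(iii) *The exponent $p$ is rational, $C$ is a spectrahedral shadow, and either $p\ge2$, or $4/3\le p<2$ and $\alpha(C)\le\alpha_p$.*

*Proof.* Clearly (ii) implies (i). Throughout we write $\alpha=\alpha(C)$ and

$$\pi=v^{\gamma-1}\theta,\quad v>0,\quad h(\theta)=1;\qquad u=\rho\omega,\quad\rho\ge0,\quad\omega\in\partial C .$$

*Suppose that* (i) *holds.* Then $p$ is rational, because $\varphi$ is semialgebraic. For small $u$ the supremum defining the conjugate is attained near zero. Hence, uniformly in $\theta$ and $\omega$,

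$$\varphi(\pi)\sim v^\gamma/p,\qquad\psi(u)\sim\rho^\gamma/\gamma\qquad(v,\rho\to0).\tag{5.5}$$

Take $\rho=v$ in (2.3). Then $\langle v^{-\gamma}S(v^{\gamma-1}\theta),Y(v\omega)\rangle$ converges uniformly to $1-\theta^T\omega$. To pass to the limit we rescale the factors, in the spirit of [5]. For fixed $v$, compress both factors to the sum of the ranges of the $Y(v\omega)$. Take an element of maximal determinant in the closed convex hull of the $Y(v\omega)$. Transform it to the identity by a congruence, and apply the dual congruence to the first factor.

By maximality of the determinant, the second factors now have trace at most $n$. The traces of the first factors are bounded by the supremum of the inner products. Pad both factors with zeros to order $n$. By Tychonoff's theorem they have a pointwise cluster point $P(\theta),Q(\omega)$ as $v\to0$, and $\langle P(\theta),Q(\omega)\rangle=1-\theta^T\omega$. The set

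$$\{z:\ \text{some }Q\succeq0\text{ satisfies }\langle P(\theta),Q\rangle=1-\theta^Tz\text{ whenever }h(\theta)=1\}$$

is a spectrahedral shadow that contains $\partial C$ and is contained in $C$. It therefore equals $C$.

Let $p<2$. Then (4.1) holds, and Theorem 4.1 gives $p\ge4/3$. Fix $\theta$ and $\omega$ with $\theta^T\omega=-\alpha$. By (4.5), the semialgebraic function $\rho^{-a}H(\rho\omega)$ is bounded, so it has a limit as $\rho\downarrow0$. Choose a sequence $v\to0$ along which $B(\pi)$ converges. For fixed $s>0$ put $\rho=sv/(\alpha\beta)$, divide (4.6) by $\varphi(\pi)$, and pass to the limit using (5.5). We obtain

$$1+2s+\kappa s^{2a}\ge(1+s-es^a)^2,$$

with a real number $e$ independent of $s$. Lemma 6.1(i) of the Appendix gives $\kappa\ge\delta^2$. By (5.3), this proves (iii).

*Suppose that* (iii) *holds.* We apply Lemma 2.2 with $\Omega=[0,1]\times\partial C$, $u=\rho\omega$, and $y=\rho^\gamma/\gamma$. For $v\le1$ the supremum in that lemma equals $\Phi(\pi)$. With $s=\rho/v$ and $t=\theta^T\omega$ we have

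$$\Phi(\pi)-\pi^Tu+y=\frac{v^\gamma}{p}\,T_t(s),\qquad T_t(s)=1-pts+(p-1)s^{2a}.$$

Call a function of $\pi$ and $(\rho,\omega)$ *factorable* if it equals $\langle S(\pi),Y(\rho,\omega)\rangle$ with $S,Y\succeq0$ and $Y$ bounded. Direct sums and Kronecker products show that sums and products of factorable functions are factorable. By (5.4), applied to $\theta$ and to $-\theta/\alpha$, the functions $1-t$ and $\alpha+t$ are factorable.

Let $k$ be a positive integer with $ka$ integral, and put $\tau=s^{1/k}$. A polynomial in $\tau$ that is nonnegative for $\tau\ge0$ has the form $\sigma_0(\tau)+\tau\sigma_1(\tau)$, with $\sigma_0,\sigma_1$ sums of squares, and hence is factorable. Finally, $s^a$ times a factorable function has a factorization with $Y=O(\rho^a)=O(y^{1/2})$, as required in Lemma 2.2.

Let $p\ge2$, so that $a\le1$. Then

$$T_t(s)=(1-s^a)^2+s^a\big[2+(p-2)s^a-ps^{1-a}\big]+s^a\big[ps^{1-a}(1-t)\big].$$

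The first bracket is nonnegative by the weighted arithmetic–geometric mean inequality, since $a(p-2)/p=1-a$. So both brackets are factorable. The first term is a nonnegative quadratic form in $(1,\rho^a)$. Thus Lemma 2.2 applies.

Let $4/3\le p<2$, so that $1<a\le2$. Put

$$g_+=1-\beta s-(1-\beta)s^a,\qquad g_-=1+\alpha\beta s-\delta(\alpha\beta s)^a,$$

$$\mu_+=\frac{\alpha+t}{1+\alpha},\qquad\mu_-=\frac{1-t}{1+\alpha},\qquad g=\mu_+g_++\mu_-g_- .$$

Since $\mu_++\mu_-=1$ and $\mu_+-\alpha\mu_-=t$, we have $T_t=\mu_+T_1+\mu_-T_{-\alpha}$. Consequently

$$T_t=g^2+\mu_+\mu_-(g_+-g_-)^2+\mu_+(T_1-g_+^2)+\mu_-(T_{-\alpha}-g_-^2).\tag{5.6}$$

By Lemma 6.1 and (5.3), the three functions $(g_+-g_-)^2$, $T_1-g_+^2$, and $T_{-\alpha}-g_-^2$ are nonnegative for $s\ge0$. They contain only the powers $s^a,s^2,s^{1+a},s^{2a}$. Since $a\le2$, each is $s^a$ times a polynomial in $\tau$ that is nonnegative for $\tau\ge0$. So the last three terms of (5.6) are $s^a$ times factorable functions.

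It remains to consider $g^2$. We have $g=1-\beta ts-(e_0+e_1t)s^a$ for some constants $e_0,e_1$, and $ts=\theta^Tu/v$. Thus $g$ is a linear combination, with coefficients depending on $\pi$, of the components of the vector $b=(1,u,\rho^a,\rho^a\omega)$. Every entry of $bb^T$ is $1$, a coordinate of $u$, or $O(\rho^a)$, again because $a\le2$. Lemma 2.2 now gives (ii). □

The families just constructed are known to be transversal only at one minimizer. The next result shows that the thresholds are the same under transversality at all points, and that approximation cannot circumvent them.

COROLLARY 5.2. *Let $p>1$ be rational, and let $C$ be any compact convex set with the origin in its interior. The infimum of the numbers $\Gamma$ for which some transversal family satisfies $\Phi\le\varphi\le\Gamma\Phi$ near zero is*

$$+\infty\ \ \text{if }p<\tfrac43,\qquad\max\{1,\alpha(C)/\alpha_p\}^p\ \ \text{if }\tfrac43\le p<2,\qquad1\ \ \text{if }p\ge2 .$$

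*The infimum over everywhere transversal families is the same.*

*Proof.* Such a function $\varphi$ has a leading term $h_1^p/p$ with $h\le h_1\le\Gamma^{1/p}h$. By Theorem 5.1, $p\ge4/3$. If $p<2$, the same theorem gives $h(-\pi)\le h_1(-\pi)\le\alpha_p\Gamma^{1/p}h(\pi)$. This proves the lower bounds.

For the upper bounds we may assume, by approximation, that $C$ is a polytope. Put $h_1=h$ if $p\ge2$, and $h_1(\pi)=\max\{h(\pi),h(-\pi)/\alpha_p\}$ otherwise. In the second case $h_1$ is the support function of a polytope of asymmetry at most $\alpha_p$, and $h\le h_1\le\max\{1,\alpha(C)/\alpha_p\}h$. By Theorem 5.1 and Proposition 2.3, some everywhere transversal family has its optimal value between $(1+\varepsilon)^{1-p}h_1^p/p$ and $h_1^p/p$ near zero. Multiply this family by $(1+\varepsilon)^{p-1}$. □

As an example, let $\pi$ range over the traceless matrices in $\mathcal S_k$, $k\ge2$, and let $h(\pi)=\lambda_1(\pi)$. Here $C=\{X-I/k:X\succeq0,\ \operatorname{tr}X=1\}$ and $\alpha(C)=k-1$. The epigraph of $\lambda_1(\pi)^{3/2}$ is a spectrahedral shadow for every $k$. Yet this function is, near zero, the optimal value of a transversal family only for $k\le3$. For larger $k$ the best approximation factor is $(3(k-1)/8)^{3/2}$.

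We do not characterize the optimal value functions that are not homogeneous. The following example shows that further restrictions apply to them, even when the gradient is Lipschitz continuous.

PROPOSITION 5.3. *Let $D=\{u\in\mathbb R^2:|u_1|^{3/2}\le u_2\le1\}$ and $f(\pi)=\max_{u\in D}\{\pi^Tu-\frac12\|u\|^2\}$, so that $\nabla f$ is the metric projection onto $D$. No transversal family has $\varphi=f$ near zero.*

*Proof.* Otherwise $\psi(u)=\frac12\|u\|^2$ for small $u\in D$. By Lemma 2.1 and semialgebraicity, $Y((s,s^{3/2}))=Y_0+sY_1+o(s)$ as $s\downarrow0$. The matrix $Y_1$ is traceless and orthogonal to the $A_i$, and it satisfies $u(Y_1)=(1,0)$ and $y(Y_1)=0$. Its quadratic form is nonnegative on the null space of $Y_0$, so $Y_0+sY_1\succeq-O(s^2)I$. For a large constant $M$ and small $s$, it follows that

$$Y'=(1-Ms^2)(Y_0+sY_1)+Ms^2\hat Y\in\mathcal Y,\qquad u(Y')=(s,0)+O(s^2),\qquad y(Y')=O(s^2).$$

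Fix a small $\varepsilon>0$ and let $\pi=\varepsilon(\frac32s^{1/2},-1)$. By (2.2), $\varphi(\pi)\ge\frac32\varepsilon s^{3/2}-O(s^2)$. But $f(\pi)\le\max_{u\in D}\pi^Tu=\frac12\varepsilon s^{3/2}$, a contradiction for small $s$. □

**6. Appendix.** We first prove the two inequalities used in §5.

LEMMA 6.1. *Let $1<a\le2$, $\beta=a/(2a-1)$, and $\delta=\frac12(a-1)^{a-1}(2-a)^{2-a}$.*

(i) *There is a real $e$ such that $1+2s+\kappa s^{2a}\ge(1+s-es^a)^2$ for all $s>0$ if and only if $\kappa\ge\delta^2$. In that case one can take $e=\delta$.*

(ii) *For all $s>0$, $\ 1-2\beta s+(2\beta-1)s^{2a}\ge(1-\beta s-(1-\beta)s^a)^2$.*

*Proof.* (i) The difference of the two sides is

$$(\kappa-e^2)s^{2a}+s^a\big[2e(1+s)-s^{2-a}\big].$$

We have $2\delta=\sup_{s>0}s^{2-a}/(1+s)$, which proves sufficiency.

Conversely, suppose that the inequality holds with $\kappa<\delta^2$. Letting $s\to\infty$ gives $e^2\le\kappa$, so $e<\delta$. If $a=2$, letting $s\to0$ gives $e\ge\frac12=\delta$, a contradiction. If $a<2$, the supremum is attained at $s_0=(2-a)/(a-1)$. Then $1+s_0-\delta s_0^a=1+s_0-s_0^2/(2+2s_0)>0$, and

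$$1+2s_0+\kappa s_0^{2a}<1+2s_0+\delta^2s_0^{2a}=(1+s_0-\delta s_0^a)^2<(1+s_0-es_0^a)^2,$$

again a contradiction.

(ii) Put $z=s^{1-a}$ and $b=a/(a-1)=\beta/(1-\beta)\ge2$. The difference of the two sides, divided by $s^{2a}$, is

$$2(1-\beta)\big[z^b-1-b(z-1)\big]-\beta^2(z-1)^2 .$$

The bracket is at least $(b-1)(z-1)^2$, because $z^b+(b-2)z\ge(b-1)z^2$ by the arithmetic–geometric mean inequality. The whole expression is therefore at least $(4\beta-2-\beta^2)(z-1)^2$, which is nonnegative since $2/3\le\beta<1$. □

We conclude with three extensions. The first two show that the restrictions of §§3–5 cannot be avoided by changing the format of the problem.

*Sums of eigenvalues.* Replace $\lambda_1$ in (1.1) by $\lambda_1+\dots+\lambda_c$, as in [11]. Assume that, at a minimizer for $\pi=0$, the mapping $F$ is transversal to the manifold on which the cluster of eigenvalues equal to $\lambda_c$ stays together. With new variables $\mu\in\mathbb R$, $P\in\mathcal S_n$, and $X\in\mathbb R^{n\times n}$, put

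$$\tilde F=(c\mu+\operatorname{tr}P)I_{2n}-n\begin{pmatrix}P+\mu I-F&X\\X^T&P\end{pmatrix}.$$

Let $\Pi$ be the projection onto $c$ leading eigenvectors of $F$. The inner product with $n^{-1}\operatorname{diag}(\Pi,I-\Pi)$ shows that $\lambda_1(\tilde F)\ge\sum_{i\le c}\lambda_i(F)$. Equality holds when $\mu=\lambda_c(F)$, $X=0$, and $P$ is the positive part of $F-\mu I$.

At the corresponding minimizer, a solution of (2.1) has the form $\operatorname{diag}(Y,-Y)$, where $Y$ is traceless, $(\mu I-F)Y=0$, and $Y$ is orthogonal to all $A_i,Z_j$. Hence $Y=0$. So $\tilde F$ is a transversal family with the same optimal value.

*Linear matrix inequalities.* Let $\varphi(\pi)=\inf\{\mu:\mathcal M(x,\mu,\pi)\succeq0\}$ be finite near zero, with $\mathcal M$ affine. Suppose that $\varphi(0)$ is attained at a nondegenerate point of the lifted set. This means that no nonzero symmetric $Y$ with $\mathcal MY=0$ is orthogonal to all partial derivatives of $\mathcal M$.

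By separation, the lifted set has strictly feasible points. They are dense in it, so their convex projection to the $\pi$-space contains zero. Hence $\mathcal M(\hat x,\hat\mu,\pi)\succeq\sigma I$ for some $\hat x$, $\hat\mu$, $\sigma>0$, and all small $\pi$. If $\mathcal M(x,\mu,\pi)\succeq-tI$ with $t\ge0$, averaging the two points gives $\mu\ge\varphi(\pi)-t(\hat\mu-\varphi(\pi))/\sigma$. For a large constant $K$, the family

$$\tilde F(x,\mu,\xi,\pi)=\mu I-\begin{pmatrix}0&\xi^T\\ \xi&K\mathcal M(x,\mu,\pi)\end{pmatrix}$$

therefore has optimal value $\varphi$ near zero. At the given minimizer, with $\xi=0$, a solution of (2.1) is block diagonal. Its lower block vanishes by nondegeneracy, and then its upper block vanishes by the trace condition. So $\tilde F$ is a transversal family.

*Nonlinear mappings.* Let $F$ be twice continuously differentiable and transversal at the origin, where $x=0$ is a minimizer for $\pi=0$ and $\varphi(0)=0$. Let $F_1$ be the linearization of $F$ at the origin, and define $\mathcal Y_0$, $u$, and $d$ from $F_1$. By convexity, $x=0$ also minimizes $\lambda_1(F_1(\cdot,0))$.

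The mapping $\hat F=F_1\otimes I+I\otimes N((x,\pi))$ is then a transversal family with the same set $u(\mathcal Y_0)$. For large $M$ in (2.6), $\lambda_1(\hat F)\ge\lambda_1(F)$ near the origin. The minimizers of $\lambda_1(\hat F(\cdot,\pi))$ tend to zero with $\pi$, since $\lambda_1(\hat F)\ge\chi((x,\pi))-O(\|\pi\|)$. Theorem 3.1 now gives

$$\varphi(\pi)\le\max_{Y\in\mathcal Y_0}\pi^Tu(Y)+O(\|\pi\|^{p_d}).$$

Thus the sharp upper estimate holds for nonlinear mappings as well.
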